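\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sV}{\mathsf{V}}

\begin{document}

\title{Private Rating Collection Is Nearly Equivalent to Subsampling\\ for Every Metric Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every estimator designed for raw noisy ratings can be transplanted to ratings collected by randomized response. For every rating model and every metric on the outputs, the transplant is as accurate as the original is on a subsample, up to logarithmic factors. Conversely, no elementwise private mechanism, even an interactive one, is more useful than a subsample of nearly the same size. Both results follow from a new comparison theorem: the less noisy order between channels controls the estimation risk in every metric space.
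\end{abstract}

\section{Introduction}

A recommender system learns from a sparse table in which $m$ users rate $n$ items. Such a table is sensitive. Narayanan and Shmatikov \cite{ns} re-identified users in the anonymized Netflix Prize data, and the mere list of movies that a user had rated was already revealing.

Zheng \cite{zheng} proposed to randomize every entry of the table, present or missing, before it leaves the user's computer. The attraction is that the provider can choose the analysis afterwards. That paper asserts that existing algorithms can be ``transplanted'' to the randomized table together with their guarantees. It supports the assertion with one example, nuclear norm completion. The example assumes a restricted isometry property, which fails as soon as one entry is missing, since a matrix supported on that entry has rank one.

Is the assertion true? The obvious approach is to turn the private table into a smaller raw table and run the old algorithm on it. This is impossible (Theorem~\ref{thm:limits}), because a raw table says much about a few entries, while a private table says little about each entry. Nevertheless, we show that the assertion holds for estimation, and we find its price.

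Suppose that ratings are noisy, that they take a fixed number of values, and that each is present with probability $p$. Then collecting them with privacy $\epsilon$ per entry is equivalent to observing raw ratings at density
\begin{equation}\label{eq:peps}
p_{\epsilon}=\frac{p^{2}(e^{\epsilon}-1)^{2}}{e^{\epsilon}\,\bigl(1+p(e^{\epsilon}-1)\bigr)} .
\end{equation}
The equivalence holds for every model, every quantity to be estimated and every metric used to measure the error, up to factors $O(\log mn)$ in the density and the error and a polynomially small additive term. It assumes no low rank or other structure. For squared Euclidean error, we lose only a constant in the density and nothing in the error.

The difficulty lies in general metrics, such as the operator norm, the cut distance up to relabeling, or a Wasserstein distance between populations of tastes. Let $H$ be the logarithm of the number of possible outputs, which can be of order $mn$. A union bound over the outputs costs a factor $H$ in the amount of data. A Euclidean embedding \cite{bourgain} costs a factor $H$ in the error. Our comparison theorem costs $\log H$ in each.

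Its proof starts from a good answer that depends on the unknown truth, and removes this dependence step by step. At each step, either more private data explain a constant fraction of the dependence, or the answer can be redrawn with less dependence and only slightly more error.

Section~\ref{sec:mech} introduces the mechanisms. Section~\ref{sec:util} states the main results and their limits. The proofs are in Section~\ref{sec:proof}.

\subsection*{Related work}

Duchi, Jordan and Wainwright \cite{djw} showed, for a range of specific problems, that local privacy acts like a reduction of the sample size. Banerjee, Hegde and Massouli\'e \cite{bhm} studied its cost for clustering items from ratings. General reductions are known in other settings. Local learning from identically distributed examples is polynomially equivalent to learning with statistical queries \cite{klnrs}, and a learner can be made noise tolerant when its loss is an average over examples \cite{hklm}. Here every entry has its own law, and the loss need not be an average.

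The closest work concerns the less noisy order of K\"orner and Marton \cite{km}, which is weaker than Blackwell's order \cite{blackwell}. Makur and Polyanskiy \cite{mp} characterized it by the $\chi^2$-divergence and studied domination by symmetric channels. Polyanskiy and Wu \cite{pw1,pw2} compared noisy channels with erasure channels to prove impossibility results; see also \cite{ab}. These results compare information measures. The $\chi^2$ characterization also yields a comparison of quadratic Bayes risks, so our Euclidean statements are explicit forms of a known principle. To our knowledge, the comparison for arbitrary metrics is new.

Theorem~\ref{thm:sim} extends to $d$ stars a fact that Kairouz, Oh and Viswanath \cite{kov} proved for bits. The two moves in our main proof also have precedents. Conditioning is used to reduce mutual information in \cite{rt}, and repeated posterior sampling is used in \cite{mnsz}. The choice between them resembles the choice between fibres and sums in \cite{ggmt}.

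\section{Mechanisms}\label{sec:mech}

Let $W=\{0,1,\dots,d\}$ with $d\ge2$. The symbol $0$ denotes a missing rating, and the other symbols are numbers of stars. A rating matrix is an element of $W^{m\times n}$, and we index its entries by $\omega$. It is \emph{complete} if no entry is $0$. Throughout, $\epsilon>0$, $t=e^{\epsilon}-1$, and logarithms are natural.

\subsection{Elementwise private mechanism}

\begin{defn}
A mechanism $\cM$ is \emph{elementwise $\epsilon$-private} if, with respect to some fixed measure, $\cM(x)$ has a density
\[
\tau\mapsto\prod_{\omega}q_{\omega}(\tau,x_{\omega}),\qquad\text{where}\quad 0\le q_{\omega}(\tau,z)\le e^{\epsilon}q_{\omega}(\tau,z')\quad\text{for all }z,z'\in W .
\]
\end{defn}

Both mechanisms of \cite{zheng}, applied independently to the entries, are of this kind. So is any interactive protocol with discrete messages in which each entry acts as a separate party and the transcript is $\epsilon$-differentially private for each entry. Indeed, the probability of a transcript is a product with one factor per party. As in \cite{zheng}, a whole row is protected at level $n\epsilon$.

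\subsection{Randomized response mechanism}

\begin{defn}[\cite{warner,zheng}]
The mechanism $\cR_t$ treats the entries independently. It replaces $x\in W$ by $z\in W$ with probability $(1+t\,\mathbf 1_{\{z=x\}})/(t+d+1)$.
\end{defn}

This mechanism is elementwise $\epsilon$-private. With a slightly larger parameter, it can imitate all the others.

\begin{thm}\label{thm:sim}
Every elementwise $\epsilon$-private mechanism is a randomized post-processing of $\cR_{dt}$.
\end{thm}

\subsection{Subsampling mechanism}

\begin{defn}
The mechanism $\cS_{\alpha}$ keeps each entry independently with probability $\alpha$ and replaces it by $0$ otherwise. For $\alpha>1$ we put $\cS_\alpha=\cS_1$.
\end{defn}

To compare it with randomized response, we regard both as channels. A \emph{channel} assigns to each value of a parameter $\theta$ a law on a finite set.

\begin{defn}[\cite{km}]
Let $\sK$ and $\sV$ be channels with outputs $Z$ and $Y$. We say that $\sK$ is \emph{less noisy} than $\sV$, and write $\sK\succeq\sV$, if $I(U;Z)\ge I(U;Y)$ whenever $(U,\theta)$ takes finitely many values and $U\to\theta\to(Y,Z)$ is a Markov chain.
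\end{defn}

For $0<b\le1/d$, let $\cP_b$ be the set of laws $P$ on $W$ with $P(z)\ge b$ for every $z\ge1$. We call a random matrix $X$ \emph{$b$-noisy} if its entries are independent and their laws belong to $\cP_b$. Its parameter $\theta$ is the list of these $mn$ laws. They are otherwise arbitrary, so the chance that a user rates an item may depend on how much the user likes it. For $0<p\le 1$, put
\begin{equation}\label{eq:kappa}
\kappa=\frac{t^{2}b}{(t+d+1)(1+tb)},\qquad
\eta=\frac{(dt)^{2}p^{2}}{(dt+d+1)(1+dtp)}\le \min(1,d\,p_{\epsilon}).
\end{equation}

\begin{thm}\label{thm:ln}
(a) For $b$-noisy matrices, $\theta\mapsto\cR_t(X)$ is less noisy than $\theta\mapsto\cS_{\kappa}(X)$.

(b) For complete matrices $x$, $x\mapsto\cS_{\eta}(x)$ is less noisy than $x\mapsto\cR_{dt}(\cS_p(x))$.

Both statements remain true when the outputs are restricted to a fixed set of entries.
\end{thm}

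\section{Utility}\label{sec:util}

We first say what it means to transplant an algorithm with its guarantees. Algorithms may be randomized.

\begin{defn}\label{def:trans}
Let $Y$ and $Z$ be observations whose laws depend on $\theta$. We say that $Y$ can be \emph{$(C,\gamma)$-transplanted} to $Z$ if the following holds for every finite metric space $(\cO,D)$, of diameter $\Delta$, and every algorithm $\cA$ with values in $\cO$. There is an algorithm $\cB$ such that
\begin{equation}\label{eq:mean}
\E_{\theta}D(\cB(Z),a)\le C\,\E_{\theta}D(\cA(Y),a)+\gamma\Delta
\qquad\text{for all $\theta$ and all $a\in\cO$.}
\end{equation}
Moreover, for each $r\ge0$ there is an algorithm $\cB_r$ such that, for all $\theta$ and $a$,
\begin{equation}\label{eq:tail}
\Pr\nolimits_{\theta}\bigl(D(\cB_r(Z),a)>Cr\bigr)\le C\Pr\nolimits_{\theta}\bigl(D(\cA(Y),a)>r\bigr)+\gamma .
\end{equation}
We say that $Y$ can be \emph{exactly transplanted} to $Z$ if, for every square integrable $\cA$ with values in a Euclidean space, there is a $\cB$ such that for all $\theta$
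\[
\E_\theta\cB(Z)=\E_\theta\cA(Y)\qquad\text{and}\qquad\operatorname{Cov}_\theta\cB(Z)\preceq\operatorname{Cov}_\theta\cA(Y).
\]
\end{defn}

The algorithm $\cB$ depends on neither $\theta$ nor the target $a$. Thus, whenever $\cA$ is accurate on some model for some target, so is $\cB$. Averaging over $\theta$ extends this to models with latent random variables. None of our constants depends on $\cO$, so compact metric spaces can be handled by taking a fine net.

Fix $\gamma\in(0,1)$, an integer $k\ge1$ and a number $H\ge1$. Put
\begin{equation}\label{eq:L}
M=H/\gamma^{2},\qquad L=k+\bigl\lceil M^{1/k}\log M\bigr\rceil .
\end{equation}
The main choice is $k=\lceil\log M\rceil$, which gives $L\le4k$. Here is the comparison theorem.

\begin{thm}\label{thm:compare}
Suppose that $\sK\succeq\sV$ and that $\sV$ has at most $e^{H}$ possible outputs. Then one output of $\sV$ can be $(2k+1,\gamma)$-transplanted to $L$ independent outputs of $\sK$.
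\end{thm}

For ratings we take $H=mn\log(d+1)$. With $\gamma$ any fixed negative power of $mn$, the main choice gives $k,L=O(\log mn)$ for fixed $d$. The next two theorems are our main results. In the first, each entry is collected only once.

\begin{thm}\label{thm:forward}
For $b$-noisy matrices $X$, the subsample $\cS_{\kappa/L}(X)$ can be $(2k+1,\gamma)$-transplanted to $\cR_t(X)$. The subsample $\cS_{\kappa}(X)$ can be exactly transplanted to $\cR_t(X)$.
\end{thm}

\begin{thm}\label{thm:converse}
Let $\cM$ be elementwise $\epsilon$-private, and let the parameter be an arbitrary complete matrix $x$. Then $\cM(\cS_p(x))$ can be $(2k+1,\gamma)$-transplanted to $\cS_{dLp_{\epsilon}}(x)$. If $p\le1/2$, it can be exactly transplanted to $\cS_{2dp_{\epsilon}}(x)$.
\end{thm}

Together they reduce private minimax problems to ordinary ones. Let $\Theta$ range over any class of true preferences. Given $\Theta$, let $X^{*}$ be a complete matrix with independent entries, each of which takes every star with probability at least $\beta/d$, where $\beta>0$. The users hold $X=\cS_p(X^{*})$, and the provider wants some quantity $F(\Theta)\in\cO$. Define
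\[
R(q)=\inf_{\cA}\sup_{\Theta}\E D\bigl(\cA(\cS_q(X^{*})),F(\Theta)\bigr),\qquad
R_{\epsilon}(p)=\inf_{\cM,\cA}\sup_{\Theta}\E D\bigl(\cA(\cM(X)),F(\Theta)\bigr),
\]
where $\cM$ ranges over the elementwise $\epsilon$-private mechanisms.

\begin{cor}\label{cor:minimax}
Let $c=\beta/(d(d+1))$. For every class, every $F$ and every metric,
\[
\frac{R(dLp_{\epsilon})-\gamma\Delta}{2k+1}\;\le\;R_{\epsilon}(p)\;\le\;(2k+1)\,R\!\left(\frac{c\,p_{\epsilon}}{L}\right)+\gamma\Delta .
\]
For squared Euclidean loss and $p\le1/2$, we have $R(2dp_{\epsilon})\le R_{\epsilon}(p)\le R(cp_{\epsilon})$. Both upper bounds hold with $\cM=\cR_t$.
\end{cor}

So the provider can collect the ratings before knowing the task, and loses little against an interactive elementwise mechanism designed for that task. For small $p$, the density $p_\epsilon$ is of order $p^{2}\epsilon^{2}$ when $\epsilon\le1$, and of order $p^{2}e^{\epsilon}$ when $1\le\epsilon\le\log(1/p)$. The second factor $p$ is the cost of hiding which items were rated. From $\epsilon=\log(1/p)$ onward, $p_\epsilon$ is of order $p$.

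Some noise in the ratings is necessary. Compare the matrix filled with ones to a matrix in which each entry is changed to $2$ with probability $(mn)^{-2/3}$. A subsample at rate $1/\log(mn)$ tells them apart. For fixed $\epsilon$, their randomized responses are at Kullback--Leibler divergence $O((mn)^{-1/3})$. The last theorem gives three further limits.

\begin{thm}\label{thm:limits}
(a) If $db<1$, the rate $\kappa$ in the exact part of Theorem~\ref{thm:forward} cannot be increased.

In (b) and (c), let $d=2$, $b=1/4$, $\epsilon=\log2$, $\alpha\le1$ and $\ell=\lfloor\alpha mn/2\rfloor\ge1$.

(b) There is a search problem that can be solved from $\cS_{\alpha}(X)$ with probability at least $1-2e^{-\ell/200}$, while the worst-case success probability from $\cR_t(X)$ is at most $e^{-\ell/450}$.

(c) There is a family of instances, each consisting of a parameter, a bit, and an algorithm $\cA$ that recovers the bit from $\cS_{\alpha}(X)$ with probability at least $1-2e^{-\ell/200}$, with the following property. Any procedure that sees $\cR_t(X)$ and makes at most $J$ black-box calls to $\cA$ recovers the bit, on some instance, with probability at most $1/2+Je^{-\ell/450}$.
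\end{thm}

By (b), Theorem~\ref{thm:forward} does not extend to arbitrary losses and cannot be proved by simulating raw data. By (c), with $\alpha=\kappa/L$, a general black-box transplant needs $\exp(\Omega(mn/\log mn))$ calls. Our results therefore concern accuracy and make no claim about running time. We do not know whether the logarithms are necessary for general metrics. A fixed $k$ gives a constant factor in the error, at the price of the larger $L$ in \eqref{eq:L}. Finally, Theorem~\ref{thm:converse} does not cover mechanisms that combine several entries before randomizing them.

\section{Proof}\label{sec:proof}

We use one piece of notation twice. For $u>0$ and $h:W\to\mathbb R$, let $G_uh(x)=\E h(\cR_u(x))$. Then
\begin{equation}\label{eq:inverse}
G_uh(x)=\frac{u\,h(x)+\sum_{z}h(z)}{u+d+1},\qquad
G_u^{-1}h(z)=\frac{(u+d+1)h(z)-\sum_{x}h(x)}{u}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sim}}

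\begin{proof}
Put $\tilde q_{\omega}(\tau,\cdot)=G_{dt}^{-1}q_{\omega}(\tau,\cdot)$. For each $z$, privacy gives
\[
\sum_xq_{\omega}(\tau,x)\le(1+de^{\epsilon})\,q_{\omega}(\tau,z)=(dt+d+1)\,q_{\omega}(\tau,z),
\]
so $\tilde q_{\omega}\ge0$. The coefficients of $G_{dt}^{-1}$ in \eqref{eq:inverse} sum to one. Hence, for any matrix $z$, the function $\prod_{\omega}\tilde q_{\omega}(\tau,z_{\omega})$ is an affine combination of the densities of $\cM$, and it integrates to one. Given $z=\cR_{dt}(x)$, draw $\tau$ from this density. By independence of the entries, the resulting density is $\prod_{\omega}q_{\omega}(\tau,x_{\omega})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ln}}

\begin{proof}
It suffices to treat one entry, because the order passes to products \cite{pw1}. To recall why, exchange the outputs one entry at a time. If $O$ denotes the outputs at the other entries, then
\[
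I(U;O,Y_{\omega})=I(U;O)+I(U;Y_{\omega}\mid O)\le I(U;O)+I(U;Z_{\omega}\mid O)=I(U;O,Z_{\omega}).
\]
For one entry we use \cite[Theorem 1]{mp}: $\sK\succeq\sV$ if and only if $\chi^{2}(\mu\sK\|\nu\sK)\ge\chi^{2}(\mu\sV\|\nu\sV)$ for all input laws $\mu,\nu$.

(a) Let the entry have law $P\in\cP_b$, and put $s=t/(t+d+1)$. Its randomized response and its subsample have laws
\[
Q(z)=\frac{1+tP(z)}{t+d+1},\qquad S(z)=\kappa P(z)+(1-\kappa)\mathbf 1_{\{z=0\}} .
\]
We claim that
\begin{equation}\label{eq:point}
\frac{\kappa^{2}}{S(z)}\le\frac{s^{2}}{Q(z)}=\frac{st}{1+tP(z)}\qquad\text{for all }z\in W .
\end{equation}
For $z\ge1$, this says $\kappa\le stP(z)/(1+tP(z))$. The right side increases with $P(z)$ and equals $\kappa$ at $P(z)=b$. For $z=0$, note that $\kappa\le s$, so $(1-\kappa)/\kappa\ge1/t$. Therefore
\[
\frac{\kappa^{2}}{S(0)}=\frac{\kappa}{(1-\kappa)/\kappa+P(0)}\le\frac{s}{1/t+P(0)},
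\]
which proves \eqref{eq:point}.

The set $\cP_b$ is convex, so the input laws $\mu$ and $\nu$ give the entry laws $P'$ and $P$ in $\cP_b$. The two randomized responses differ in law by $s(P'-P)$, and the two subsamples by $\kappa(P'-P)$. Multiplying \eqref{eq:point} by $(P'(z)-P(z))^{2}$ and summing gives the $\chi^{2}$ inequality.

(b) Now $\mu$ and $\nu$ are laws on $\{1,\dots,d\}$. Put $\delta=\mu-\nu$ and $u=dt$. The two divergences are
\[
\sum_{z\ge1}\frac{\eta\,\delta(z)^{2}}{\nu(z)}\qquad\text{and}\qquad
\sum_{z\ge1}\frac{u^{2}p^{2}\,\delta(z)^{2}}{(u+d+1)(1+up\,\nu(z))} .
\]
The first dominates the second term by term, since $\nu(z)/(1+up\,\nu(z))\le1/(1+up)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}\label{sec:general}

\begin{proof}
We prove a slightly more general statement, which Theorem~\ref{thm:forward} needs. Let $\Gamma$ be a random variable with finitely many values, whose law does not depend on $\theta$. For each value $g$ and each $j\le L$, suppose that we have channels
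\[
\sK_j^{g}\succeq\sV_j^{g},\qquad\text{with}\qquad\sum_g\Pr(\Gamma=g)\,\sV_j^{g}=\sV .
\]
We observe $Z=(\Gamma,Z_1,\dots,Z_L)$, where the $Z_j\sim\sK_j^{\Gamma}(\theta)$ are independent given $\theta$ and $\Gamma$. We show that $Y\sim\sV(\theta)$ can be $(2k+1,\gamma)$-transplanted to $Z$. The theorem is the case of constant $\Gamma$ and identical channels.

\medskip\noindent\emph{Reduction to a prior.}
The randomized rules from $Z$ to $\cO$ form a compact convex set. For each pair $\xi=(\theta,a)$, inequality \eqref{eq:mean} is an affine constraint on the rule. By compactness, it suffices to satisfy any finite set of these constraints. By the minimax theorem, it then suffices to satisfy their average under any prior on that finite set, with a rule that may depend on the prior. The same applies to \eqref{eq:tail} for fixed $r$. So let $\xi=(\theta,a)$ be random with finitely many values, independent of $\Gamma$, and put
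\[
\rho=\E D(\cA(Y),a),\qquad\delta=\Pr\bigl(D(\cA(Y),a)>r\bigr).
\]

\noindent\emph{The invariant.}
We construct a sequence of joint laws of a triple $(\xi,T,U)$. Here $T$ consists of $\Gamma$ and some of the $Z_j$, and $(\xi,T)$ has the same law as in the real experiment. The variable $U\in\cO$ is a candidate answer, which is allowed to depend on $\xi$. We measure this dependence by
\[
\mathcal I=I(U;\xi\mid T).
\]
If $U$ has been redrawn $i$ times, we maintain
\begin{equation}\label{eq:inv}
\E D(U,a)\le(2i+1)\rho,\qquad\Pr\bigl(D(U,a)>(2i+1)r\bigr)\le(2i+1)\delta .
\end{equation}
At the start, $T=\Gamma$ and $U=\cA(Y)$, where $Y\sim\sV(\theta)$ is drawn independently of $\Gamma$. Then \eqref{eq:inv} holds with $i=0$, and $\mathcal I\le I(Y;\xi)\le H$.

\medskip\noindent\emph{Step $j$.}
Put $\lambda=M^{-1/k}$. Draw $Y_j\sim\sV_j^{\Gamma}(\theta)$ and $Z_j\sim\sK_j^{\Gamma}(\theta)$, independently of $(a,T,U)$ given $(\theta,\Gamma)$. The chain rule gives
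\begin{equation}\label{eq:split}
\begin{split}
\mathcal I=I(U;\xi,Z_j\mid T)&=I(U;Z_j\mid T)+I(U;\xi\mid T,Z_j)\\
&\ge I(U;Y_j\mid T)+I(U;\xi\mid T,Z_j).
\end{split}
\end{equation}
The inequality is the less noisy property, applied conditionally on each value of $T$. There are two cases. Which one occurs depends only on the joint law.

i) $I(U;Y_j\mid T)>\lambda\mathcal I$. Append $Z_j$ to $T$ and keep $U$. By \eqref{eq:split}, the new dependence is at most $(1-\lambda)\mathcal I$. The bounds \eqref{eq:inv} are unchanged.

ii) $I(U;Y_j\mid T)\le\lambda\mathcal I$. Keep $T$. Using fresh randomness, draw $U'$ from the conditional law of $U$ given $(T,Y_j)$. Then $(T,Y_j,U')$ has the same law as $(T,Y_j,U)$, and $U'$ is independent of $\xi$ given $(T,Y_j)$. By data processing,
\[
I(U';\xi\mid T)\le I(U';Y_j\mid T)=I(U;Y_j\mid T)\le\lambda\mathcal I .
\]
To bound the error of $U'$, let $A=\cA(Y_j)$, computed with fresh coins. The pair $(\xi,Y_j)$ has the same law as $(\xi,Y)$. Hence $\E D(A,a)=\rho$ and $\Pr(D(A,a)>r)=\delta$. Also $(U',A)$ has the same law as $(U,A)$. Two uses of the triangle inequality give
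\[
\E D(U',a)\le\E D(U',A)+\rho=\E D(U,A)+\rho\le\E D(U,a)+2\rho ,
\]
and likewise
\begin{align*}
\Pr\bigl(D(U',a)>(2i+3)r\bigr)&\le\Pr\bigl(D(U,A)>(2i+2)r\bigr)+\delta\\
&\le\Pr\bigl(D(U,a)>(2i+1)r\bigr)+2\delta .
\end{align*}
Replace $U$ by $U'$, and discard $Y_j$ and $Z_j$. Now \eqref{eq:inv} holds with $i+1$.

\medskip\noindent\emph{Stopping.}
Stop as soon as $\mathcal I\le\gamma^{2}=H/M$. The dependence never increases. It is at most $H/M$ after $k$ steps of type ii), because $\lambda^{k}=1/M$. It is also at most $H/M$ after $\lceil\lambda^{-1}\log M\rceil$ steps of type i). So we stop within $L$ steps, with $i\le k$.

The rule $\cB$ reads the final $T$ from $Z$ and draws its output from the conditional law of $U$ given $T$. The Kullback--Leibler divergence of the law of $(\xi,T,U)$ from that of $(\xi,T,\cB(Z))$ is exactly $\mathcal I$. By Pinsker's inequality, their total variation distance is at most $\gamma$. Together with \eqref{eq:inv}, this gives
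\[
\E D(\cB(Z),a)\le(2k+1)\rho+\gamma\Delta,\qquad
\Pr\bigl(D(\cB(Z),a)>(2k+1)r\bigr)\le(2k+1)\delta+\gamma .
\]
These are the required averages of \eqref{eq:mean} and \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forward}}

\begin{proof}
The provider gives each entry an independent uniform label in $\{1,\dots,L\}$. Let $\Gamma$ be this labeling, and let $Z_j$ be the part of $\cR_t(X)$ with label $j$. The parts are independent given $\theta$ and $\Gamma$. Let $Y_j$ be the matrix obtained by applying $\cS_{\kappa}$ to the entries with label $j$ and putting $0$ elsewhere.

For each fixed labeling, Theorem~\ref{thm:ln}(a) shows that the channel of $Z_j$ is less noisy than that of $Y_j$. Averaged over the labeling, $Y_j$ has the law of $\cS_{\kappa/L}(X)$, which takes at most $(d+1)^{mn}=e^H$ values. The statement proved in Section~\ref{sec:general} gives the first claim.

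For the exact transplant, start with one entry. For $f:W\to\mathbb R$, define
\[
\Lambda f=G_t^{-1}\bigl(\kappa f+(1-\kappa)f(0)\bigr).
\]
This linear operator does not depend on the law $P$ of the entry. With $Q$, $S$ and $s$ as in \eqref{eq:point}, we have $\E_Q\Lambda f=\E_Sf$. By \eqref{eq:inverse}, $\Lambda f$ equals $(\kappa/s)f$ plus a constant. So \eqref{eq:point} gives
\[
\Var_Q\Lambda f\le\frac{\kappa^{2}}{s^{2}}\sum_zQ(z)\bigl(f(z)-\E_Sf\bigr)^{2}\le\Var_Sf .
\]
Thus $\Lambda$ preserves means and is a contraction from $L^{2}(S)$ to $L^{2}(Q)$, for every $P\in\cP_b$. Its tensor power $\Lambda^{\otimes mn}$ has the same two properties for the product laws.

Replace $\cA$ by its average over its own coins, which keeps the mean and does not increase the covariance. Put $\cB=\Lambda^{\otimes mn}\cA$. The two properties, applied to $\langle v,\cA\rangle$ for every vector $v$, prove the second claim.
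\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{proof}
Put $u=dt$. By Theorem~\ref{thm:sim}, any algorithm applied to $\cM(\cS_p(x))$ is a randomized algorithm applied to $Y=\cR_{u}(\cS_p(x))$. By Theorems~\ref{thm:ln}(b) and~\ref{thm:compare}, $Y$ can be $(2k+1,\gamma)$-transplanted to $L$ independent copies of $\cS_{\eta}(x)$.

These copies can be generated from $\cS_{dLp_{\epsilon}}(x)$. First thin it to the rate $1-(1-\eta)^{L}$, which is at most $\min(1,dLp_{\epsilon})$. Then, for each surviving entry, draw $L$ independent Bernoulli$(\eta)$ variables conditioned on not all being zero. Show the entry in the copies whose variable equals one. This proves the first claim.

For the second claim, put $q=\min(1,2dp_{\epsilon})$ and consider one entry $x\ge1$. For $f:W\to\mathbb R$, formula \eqref{eq:inverse} gives
\[
\E_xf(Y)=G_uf(0)+h(x),\qquad h(x)=\frac{up\,\bigl(f(x)-f(0)\bigr)}{u+d+1}.
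\]
Define $\Lambda'f(z)=G_uf(0)+h(z)/q$ for $z\in W$. Since $h(0)=0$, the variable $\Lambda'f(\cS_q(x))$ has mean $\E_xf(Y)$ and variance $(1/q-1)h(x)^{2}$.

If $q=1$, this variance is zero. Otherwise $q\ge2\eta$. Since $p\le1/2$, the variable $Y$ takes each of the values $x$ and $0$ with probability at least $(1+up)/(u+d+1)$. Hence
\[
\Var_xf(Y)\ge\frac{1+up}{2(u+d+1)}\bigl(f(x)-f(0)\bigr)^{2}=\frac{h(x)^{2}}{2\eta}\ge\frac{h(x)^{2}}{q}.
\]
So $\Lambda'$ preserves means and is an $L^2$ contraction for every $x$. We conclude by taking tensor powers, as in the previous proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
The matrix $X=\cS_p(X^{*})$ is $b$-noisy with $b=\beta p/d$, and $\cS_{\alpha}(X)$ has the law of $\cS_{\alpha p}(X^{*})$ for $\alpha\le1$. Since $t+d+1\le(d+1)e^{\epsilon}$ and $b\le p$, we have $\kappa p\ge cp_{\epsilon}$. The function $R$ is nonincreasing, because a sample can be thinned. The upper bounds now follow from Theorem~\ref{thm:forward} with $a=F(\Theta)$. For the lower bounds, apply Theorem~\ref{thm:converse} with $x=X^{*}$ and $a=F(\Theta)$, and average over $X^{*}$ given $\Theta$. For squared loss, we use that an exact transplant does not increase the mean squared distance to any point.
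\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}

\begin{proof}
(a) Take a single entry, subsampled at a rate $\alpha\le1$, and let $\cA=f=\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}$. The set $\cP_b$ has nonempty interior in the simplex, and $G_t$ is invertible. So any $\cB$ with the same mean for all $P\in\cP_b$ satisfies $\E[\cB\mid Z]=(\alpha/s)f(Z)$. At $P(1)=P(2)=b$, its variance is at least
\[
\frac{\alpha^{2}}{s^{2}}\cdot\frac{2(1+tb)}{t+d+1}=\frac{2\alpha^{2}b}{\kappa},
\]
while the variance of $\cA$ is $2\alpha b$. This forces $\alpha\le\kappa$.

(b) Let the parameter be $\sigma\in\{1,2\}^{m\times n}$. Let $X_{\omega}=\sigma_{\omega}$ with probability $3/4$, and let $X_\omega$ be the other star otherwise. Call a matrix \emph{close} if it has at least $\ell$ ratings and at least $70\%$ of them agree with $\sigma$. The problem is to output a close matrix. By the Chernoff and Hoeffding bounds, $\cS_{\alpha}(X)$ itself is close, except with probability $e^{-\ell/4}+e^{-\ell/200}$.

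Now let $\sigma$ be uniform. Given $\cR_t(X)$, its entries are independent, and each takes either value with probability at most $e^{\epsilon}/(1+e^{\epsilon})=2/3$. By Hoeffding's bound, any matrix computed from $\cR_t(X)$ is close with probability at most $\exp(-2\ell/30^{2})=e^{-\ell/450}$.

(c) Let $v$ be a uniform bit, independent of the uniform $\sigma$. Let $\cA$ return $v$ on close matrices and $0$ on the others. By (b), it recovers $v$ from $\cS_{\alpha}(X)$ with the stated probability. Run the given procedure with every call answered by $0$. The output of this run is independent of $v$. By (b), one of its calls is close with probability at most $Je^{-\ell/450}$. Outside this event, it coincides with the real run. The average success probability is therefore at most $1/2+Je^{-\ell/450}$, and some instance does no better than the average.
\end{proof}

\end{document}
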